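# Shortest bibranchings and the assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $D=(V,A)$ be a digraph with $n$ vertices, $m$ arcs and nonnegative arc weights, and let $\{S,T\}$ be a partition of $V$. The shortest $S$-$T$ bibranching problem asks for a lightest arc set in which every vertex of $S$ reaches $T$ and every vertex of $T$ is reachable from $S$. It is known to reduce to weighted matroid intersection, and Takazawa reduced it to valuated matroid intersection.

We show that it reduces, in $O(m+n\log n)$ time, to a single assignment problem with $O(n)$ vertices and $O(m)$ edges. The reduction remains valid if $S$ and $T$ do not cover $V$, provided that every other vertex is reachable from $T$ and reaches $S$ along arcs of weight zero. It therefore also applies to shortest strong connectors of source-sink connected digraphs. We further reduce the shortest $b$-bibranching problem to a single minimum-cost flow problem of linear size. For polynomially bounded integer weights, known flow algorithms then solve all three problems in deterministic $m^{1+o(1)}$ time and in expected near-linear time.

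**Keywords:** Shortest bibranching, Arborescence, Assignment problem, Strong connector, Laminar family

## 1 Introduction

Let $D=(V,A)$ be a digraph with arc weights $w\in\mathbf R_+^A$, and let $S,T\subseteq V$ be disjoint nonempty sets. We call $B\subseteq A$ an *$S$-$T$ bibranching* if, in $(V,B)$, every vertex of $S$ reaches $T$ and every vertex of $T$ is reachable from $S$. The *shortest $S$-$T$ bibranching problem* is to minimize $w(B)=\sum_{a\in B}w(a)$ over such sets.

In Schrijver's original definition [19], $\{S,T\}$ is a partition of $V$. We allow $N=V\setminus(S\cup T)$ to be nonempty, subject to the following condition.

**(Z)** Every vertex of $N$ is reachable from $T$, and reaches $S$, along arcs of weight zero.

This condition is void for a partition. The setting includes the following problems.

**Bipartite edge cover and arborescence.** Suppose $N=\emptyset$. If all arcs go from $S$ to $T$, the bibranchings are the edge covers of a bipartite graph. If $S=\{r\}$, the minimal bibranchings are the $r$-arborescences.

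**Strong connector.** A digraph $D_0=(V,A_0)$ is *source-sink connected* if each of its source components reaches each of its sink components. Suppose that $D_0$ has this property but is not strongly connected, and let $A_1$ be a set of further arcs with nonnegative weights. A *strong connector* is a set $B\subseteq A_1$ such that $(V,A_0\cup B)$ is strongly connected [19]. When $A_1$ is the reversal of $A_0$, strong connectors correspond to dijoins.

Put $A=A_0\cup A_1$, with weight zero on $A_0$. Let $T$ consist of one vertex from each source component, and $S$ of one vertex from each sink component. Then $S\cap T=\emptyset$ and (Z) holds. Moreover, $B$ is a strong connector if and only if $A_0\cup B$ is an $S$-$T$ bibranching. Indeed, in such a bibranching every vertex reaches $S$, hence $T$, hence all of $S$, hence all of $T$, and hence all of $V$. The converse is clear.

Write $n=|V|$, $m=|A|$ and $n'=\min\{|S|,|T|\}$, and let $W\ge2$ be an upper bound on the weights. We always assume that a feasible solution exists, which can be tested in linear time.

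Schrijver [19] proved min-max theorems for bibranchings and for the strong connectors above. For a partition $\{S,T\}$, the best running times stated in the literature are, to our knowledge, $O(n'(m+n\log n))$ by Keijsper and Pendavingh [16] and, for integer weights, $O(m\sqrt n\log n\log(nW))$ by Babenko [1].

Several reductions to more general problems are also known. The shortest strong connector problem in source-sink connected digraphs, and with it the shortest bibranching problem, reduces to weighted matroid intersection (see [18, 20]). Takazawa [21] reduced the shortest bibranching problem to valuated matroid intersection, with an arborescence computation as the value oracle. Murota and Takazawa [18] related this formulation to Schrijver's linear program. Takazawa [23] extended it to an M$^\natural$-convex submodular flow formulation for $b$-bibranchings.

In this paper we replace the target of these reductions by the following classical problem.

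**The assignment problem**

*Instance:* an edge-weighted bipartite graph that has a perfect matching.

*Objective:* find a perfect matching of minimum weight.

**Theorem 1.** *Suppose that $\{S,T\}$ is a partition of $V$ or, more generally, that (Z) holds. Then the shortest $S$-$T$ bibranching problem reduces in $O(m+n\log n)$ time to one instance of the assignment problem with $O(n)$ vertices and $O(m)$ edges. The edge weights lie in $[0,W]$ and are integers if $w$ is integral.*

The time bound includes the recovery of the bibranching from an optimal assignment. Conversely, adding a large constant to all weights turns an assignment problem into a bipartite edge cover problem. Thus, apart from $O(m+n\log n)$ time, the whole problem is no harder than its edge cover special case. Any algorithm for the assignment problem now applies to it.

**Corollary 2.** *A shortest $S$-$T$ bibranching under (Z), and in particular a shortest strong connector of a source-sink connected digraph, can be found*

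*(a) in $O(n'(m+n\log n))$ time for nonnegative real weights;*

*(b) in $O(m\sqrt n\log(nW))$ time for nonnegative integer weights;*

*(c) in deterministic $m^{1+o(1)}$ time for polynomially bounded nonnegative integer weights;*

*(d) in expected $O(m\log^{O(1)}(mW))$ time for nonnegative integer weights.*

Part (a) extends the bound of [16] to strong connectors. Parts (b)–(d) improve the bound of [1]. Part (d) relies on a recent preprint of Wice [25].

Our second result concerns degree requirements. Let $\{S,T\}$ be a partition of $V$ and let $b$ be a positive integer vector on $V$. A *$b$-bibranching* [23] is a bibranching with at least $b(v)$ arcs entering each $v\in T$ and at least $b(u)$ arcs leaving each $u\in S$.

**Theorem 3.** *For a partition $\{S,T\}$ and nonnegative weights, the shortest $b$-bibranching problem reduces in $O(m+n\log n)$ time to one minimum-cost circulation problem with $O(n)$ nodes and $O(m)$ arcs. The capacities are integers at most $m$. The costs have absolute value at most $mW+1$ and are integers if $w$ is integral. Hence bounds (c) and (d) also hold for this problem.*

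From [21] we take the idea of separating the arcs between $S$ and $T$ from two functions that give the weight of a shortest branching with prescribed roots. Instead of treating these functions as oracles, we write them as sums over the laminar family built by the arborescence algorithm. That the contractions of this algorithm can be performed before the root is known is classical [4, 12, 24], and our formula (Proposition 6) applies this fact to several roots at once. The main additional step is Theorem 8. It shows that the two laminar families, computed independently, describe the problem exactly, even though for $N\neq\emptyset$ the two branchings may share arcs throughout the digraph.

Section 2 recalls the tools we need. Section 3 proves Theorem 1 and Corollary 2, and Section 4 proves Theorem 3. Section 5 contains some remarks and an application to matching forests.

## 2 Preliminaries

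### 2.1 Digraphs, matchings and laminar families

Digraphs may have parallel arcs but have no loops. The tail and head of an arc $a$ are $\partial^+a$ and $\partial^-a$. An arc *enters* $U\subseteq V$ if its head is in $U$ and its tail is not, and it *leaves* $U$ if it enters $V\setminus U$. We write $\operatorname{dist}(u,v)$ for the minimum weight of a path from $u$ to $v$, and $P[u,v]$ for the part of a path $P$ from $u$ to $v$. A *branching* is an arc set without cycles in which at most one arc enters each vertex. Its *roots* are the vertices that no arc enters.

Suppose that some vertices of an edge-weighted graph $H$ are declared *mandatory*. A matching is *admissible* if it covers all of them. Finding a minimum-weight admissible matching reduces to the perfect matching problem by the standard *doubling* construction: take two copies of $H$ and join each non-mandatory vertex to its twin by an edge of weight zero. A minimum-weight perfect matching of this graph restricts to a minimum-weight admissible matching in each copy. The doubled graph is bipartite if $H$ is.

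A set family is *laminar* if any two members are disjoint or nested. The *children* of a member $U$ are the maximal members properly contained in $U$, and $U$ is their *parent*.

**Theorem 4** (Edmonds [8]; see [20, Chapter 41]). *The incidence matrix of the union of two laminar families on the same ground set is totally unimodular.*

### 2.2 The arborescence algorithm

Let $R$ be a nonempty proper subset of $V$ from which every vertex is reachable. We recall the first phase of the algorithm of Chu and Liu [6], Edmonds [7] and Bock [2], together with its dual variables [10].

Start with $\mathcal L=\{\{v\}\mid v\in V\setminus R\}$, with all members unprocessed. Apply the following steps for as long as possible.

**Selection.** For an unprocessed $U\in\mathcal L$, put
$$
y(U)=\min\Big\{w(a)-\sum_{C\in\mathcal L:\ \partial^-a\in C\subsetneq U}y(C)\ \Big|\ a\text{ enters }U\Big\}.\tag{1}
$$
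Let $a_U$ be an arc attaining the minimum, and declare $U$ processed.

**Contraction.** Let $C_1,\dots,C_k$ be distinct processed maximal members such that $\partial^+a_{C_i}\in C_{i-1}$ for every $i$, where $C_0=C_k$. We say that they *form a cycle*. Add their union to $\mathcal L$ as an unprocessed member.

We call the outcome $(\mathcal L,y)$ a *contraction family* of $(D,w,R)$. It is a laminar family on $V\setminus R$ that contains all singletons and has fewer than $2n$ members. It has the following properties.

**(L1)** $0\le y(U)\le w(a_U)$ for every $U$, and $\sum_{U:\ a\text{ enters }U}y(U)\le w(a)$ for every arc $a$.

**(L2)** $w(a_U)=\sum_{C:\ \partial^-a_U\in C\subseteq U}y(C)$ for every $U$.

**(L3)** The children of each non-singleton member form a cycle. No maximal members form a cycle.

Properties (L2) and (L3) hold by construction. For (L1), an arc entering a non-singleton $U$ also enters a child $C$ of $U$, so the definition of $y(C)$ shows that each quantity in (1) is nonnegative. The inequality for an arc $a$ follows by applying (1) to the largest member that $a$ enters.

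**Theorem 5** (Gabow, Galil, Spencer and Tarjan [12]). *A contraction family of $(D,w,R)$, and a minimum-weight branching with root set $R$, can be computed in $O(m+n\log n)$ time.*

To apply the strongly connected version of that algorithm, contract $R$ to a vertex $r$, add heavy arcs from all other vertices to $r$, and discard the sets containing $r$ at the end.

## 3 Reduction of shortest bibranching to assignment

### 3.1 A laminar formula for shortest branchings

Let $(\mathcal L,y)$ be a contraction family of $(D,w,R)$. For $X\subseteq V\setminus R$, define
$$
f(X)=\min\{w(B)\mid \text{every vertex is reachable from }R\cup X\text{ in }(V,B)\}.
$$
This function is non-increasing. Since $w\ge0$, the minimum is attained by a branching with root set $R\cup X$.

**Proposition 6.** *For every $X\subseteq V\setminus R$,*
$$
f(X)=\sum_{U\in\mathcal L:\ U\cap X=\emptyset}y(U).\tag{2}
$$

*Proof.* An arc set that is feasible for $f(X)$ enters every member disjoint from $X$. By (L1), $f(X)$ is at least the right-hand side.

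For the converse, scan $\mathcal L$ from larger to smaller members. Declare $U$ *chosen* if $U\cap X=\emptyset$ and there is no chosen $U'\supsetneq U$ with $\partial^-a_{U'}\in U$. Let $B=\{a_U\mid U\text{ is chosen}\}$. By (L2),
$$
w(B)\le\sum_{U\text{ chosen}}\ \sum_{C:\ \partial^-a_U\in C\subseteq U}y(C).
$$
Each $C$ in this sum is disjoint from $X$. It occurs only once, because an occurrence for two chosen members $U\subsetneq U'$ would give $\partial^-a_{U'}\in C\subseteq U$. So $w(B)$ is at most the right-hand side of (2).

It remains to show that $B$ is feasible. Let $K(U)$ be the set of vertices of $U$ that lie in $X$ or are the head of $a_{U'}$ for a chosen $U'\supseteq U$. By the rule for choosing, $K(U)\ne\emptyset$. We prove by induction on $|U|$ that all of $U$ is reachable from $K(U)$ in $(V,B)$. This is clear for singletons.

Let $U$ be a non-singleton and $C$ a child of $U$. If $C$ meets $K(U)$, then $C$ is not chosen and $K(C)=C\cap K(U)$. Otherwise $C$ is chosen and $K(C)=\{\partial^-a_C\}$. Some child meets $K(U)$. Go around the cycle of children, starting at such a child. For each child $C$, either $K(C)\subseteq K(U)$, or $a_C\in B$ leads from the preceding child to $K(C)$. By the induction hypothesis, every child is reachable from $K(U)$.

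Finally, let $U$ be maximal. Either $K(U)\subseteq X$, or $a_U\in B$ leads to the single vertex of $K(U)$ from $R$ or from another maximal member. Since no maximal members form a cycle, every vertex is reachable from $R\cup X$. ∎

In the terminology of [17], (2) says that $f$ is a laminar convex function. This is a special form of the M$^\natural$-convexity used in [21].

### 3.2 A path formulation of the shortest bibranching problem

Now assume (Z). Since a bibranching exists, every vertex is reachable from $S$ and reaches $T$. In particular, $n\le2m$.

Let $(\mathcal L,y)$ be a contraction family of $(D,w,S)$, with associated function $f$. Let $(\mathcal L^*,y^*)$ and $f^*$ be the same objects for the reversal of $D$ with root set $T$. Thus $f^*(Y)$ is the minimum weight of an arc set in which every vertex reaches $T\cup Y$. Each statement about $\mathcal L$ has a counterpart for $\mathcal L^*$, obtained by reversing the arcs and exchanging $S$ and $T$.

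A *path system* is a finite, possibly empty, family $\mathcal P$ of paths from $S$ to $T$. Let $\partial^+\mathcal P$ and $\partial^-\mathcal P$ be the sets of their initial and terminal vertices. Define
$$
\Phi(\mathcal P)=\sum_{P\in\mathcal P}w(P)+f^*(\partial^+\mathcal P)+f(\partial^-\mathcal P).
$$

Take the arcs of $\mathcal P$ together with arc sets attaining $f^*(\partial^+\mathcal P)$ and $f(\partial^-\mathcal P)$. Their union $B(\mathcal P)$ is a bibranching, since $\partial^-\mathcal P$ is reachable from $S$ and $\partial^+\mathcal P$ reaches $T$. Clearly
$$
w(B(\mathcal P))\le\Phi(\mathcal P).\tag{3}
$$

The function $\Phi$ pays for an arc each time it is used, and it gives a path credit only for its end vertices. The next lemma is the reason why nothing is lost in this way.

Call $\eta\in\mathbf R^{\mathcal L}$ *saturated* if $0\le\eta\le y$ and $\eta(C)=y(C)$ whenever $C\subsetneq U$ and $\eta(U)>0$. For $\eta\in\mathbf R^{\mathcal L}$ and $v\in V$, put $q(v)=\sum_{U\ni v}\eta(U)$.

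**Lemma 7.** *(i) Every $U\in\mathcal L$ with $y(U)>0$ meets $T$.*

*(ii) If $\eta$ is saturated and $q(v)>0$, then there is $t\in T$ with $q(t)\ge q(v)+\operatorname{dist}(v,t)$.*

*Proof.* (i) By (L1), no arc of weight zero enters $U$. The set $U$ is disjoint from $S$. If it contains a vertex of $N$, then it contains the whole zero-weight path from $T$ to that vertex given by (Z).

(ii) Let $U_v$ be the smallest member containing $v$ with $\eta(U_v)>0$. We use induction on $|U_v|$. If $v\in T$, take $t=v$. So assume $v\notin T$.

By saturation and the choice of $U_v$, every $u\in U_v$ satisfies
$$
q(u)-q(v)=\sum_{C:\ u\in C\subsetneq U_v}y(C)\ \ge 0.\tag{4}
$$
It follows from (L3), by induction, that the arcs $a_C$ with $C\subsetneq U_v$ form a strongly connected digraph on $U_v$. By (L2) and (4), each such arc $a$ satisfies
$$
w(a)\le q(\partial^-a)-q(v).\tag{5}
$$

By (i), these arcs contain a path from $v$ to $T\cap U_v$. Follow it up to the first vertex $x$ such that $x\in T$ or $q(x)>q(v)$. By (5), all arcs traversed before the last have weight zero, and the last has weight at most $q(x)-q(v)$. Hence
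$$
q(x)\ge q(v)+\operatorname{dist}(v,x).
$$

If $x\in T$, we are done. Otherwise $q(x)>q(v)$, so $U_x\subsetneq U_v$ by (4). The induction hypothesis gives $t\in T$ with
$$
q(t)\ge q(x)+\operatorname{dist}(x,t)\ge q(v)+\operatorname{dist}(v,t).\qquad∎
$$

**Theorem 8.** *Under (Z), the minimum weight of an $S$-$T$ bibranching equals the minimum of $\Phi(\mathcal P)$ over all path systems. If $\mathcal P$ minimizes $\Phi$, then $B(\mathcal P)$ is a shortest bibranching.*

*Proof.* Let $\Pi=\{(s,t)\in S\times T\mid\operatorname{dist}(s,t)<\infty\}$. Consider the following linear program in nonnegative variables $\xi,\alpha,\alpha^*$:
$$
\begin{aligned}
\text{(P)}\quad\text{minimize}\quad&\sum_{(s,t)\in\Pi}\operatorname{dist}(s,t)\,\xi(s,t)+\sum_{U\in\mathcal L}y(U)\alpha(U)+\sum_{Q\in\mathcal L^*}y^*(Q)\alpha^*(Q)\\
\text{subject to}\quad&\alpha(U)+\sum_{(s,t)\in\Pi:\ t\in U}\xi(s,t)\ge1\qquad(U\in\mathcal L),\\
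&\alpha^*(Q)+\sum_{(s,t)\in\Pi:\ s\in Q}\xi(s,t)\ge1\qquad(Q\in\mathcal L^*).
\end{aligned}
$$
It is feasible and bounded. Let $\mu$ be its optimal value.

The coefficients of $\xi$ form the incidence matrix of two laminar families on $\Pi$, and the other columns form an identity matrix. By Theorem 4, (P) has an integral optimal solution. Take a shortest $s$-$t$ path for each pair with $\xi(s,t)>0$, and let $\mathcal P$ be the resulting path system. Then $\alpha(U)\ge1$ if $U$ misses $\partial^-\mathcal P$, and $\alpha^*(Q)\ge1$ if $Q$ misses $\partial^+\mathcal P$. Proposition 6 gives $\Phi(\mathcal P)\le\mu$.

By (3), it now suffices to prove that every bibranching has weight at least $\mu$. Put $q^*(u)=\sum_{Q\ni u}\eta^*(Q)$. The dual of (P) is
$$
\begin{aligned}
\text{(D)}\quad\text{maximize}\quad&\sum_{U\in\mathcal L}\eta(U)+\sum_{Q\in\mathcal L^*}\eta^*(Q)\\
\text{subject to}\quad&q^*(s)+q(t)\le\operatorname{dist}(s,t)\qquad((s,t)\in\Pi),\\
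&0\le\eta\le y,\qquad0\le\eta^*\le y^*.
\end{aligned}
$$

Choose an optimal solution of (D) that minimizes $\sum_U|U|\eta(U)+\sum_Q|Q|\eta^*(Q)$. Suppose that $C\subsetneq U$, $\eta(U)>0$ and $\eta(C)<y(C)$. Moving a small amount from $\eta(U)$ to $\eta(C)$ keeps the objective value and increases no $q(t)$, contrary to our choice. So $\eta$ is saturated, and so is $\eta^*$.

For an arc $a=uv$, define
$$
\ell(a)=\sum_{U:\ a\text{ enters }U}\eta(U),\qquad\ell^*(a)=\sum_{Q:\ a\text{ leaves }Q}\eta^*(Q).
$$
We claim that
$$
\ell(a)+\ell^*(a)\le w(a).\tag{6}
$$
If one of the two terms is zero, this follows from (L1). Otherwise $q(v)\ge\ell(a)>0$ and $q^*(u)\ge\ell^*(a)>0$. Lemma 7(ii) and its counterpart give $t\in T$ and $s\in S$ with
$$
q(t)\ge q(v)+\operatorname{dist}(v,t),\qquad q^*(s)\ge q^*(u)+\operatorname{dist}(s,u).
$$
Both distances are finite, so $(s,t)\in\Pi$. Therefore
$$
q^*(u)+q(v)\le\operatorname{dist}(s,t)-\operatorname{dist}(s,u)-\operatorname{dist}(v,t)\le w(a),
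$$
which proves (6).

Let $B$ be a bibranching. Each $U$ with $\eta(U)>0$ is disjoint from $S$ and meets $T$ by Lemma 7(i), so some arc of $B$ enters it. Likewise, some arc of $B$ leaves each $Q$ with $\eta^*(Q)>0$. Summing (6) over $B$ gives $w(B)\ge\mu$. ∎

To pass to matchings, we need the paths to be disjoint.

**Lemma 9.** *Some minimizer of $\Phi$ consists of vertex-disjoint paths whose inner vertices all lie in $N$.*

*Proof.* Take a minimizer $\mathcal P$ with the fewest arcs, counted with multiplicity.

Suppose that a path $P\in\mathcal P$ ending at $t$ has an inner vertex $v\in T$. Let $X$ be the set of terminal vertices of the other paths. Then
$$
f(X\cup\{v\})\le f(X\cup\{v,t\})+w(P[v,t])\le f(X\cup\{t\})+w(P[v,t]).
$$
So stopping $P$ at $v$ does not increase $\Phi$, a contradiction. Inner vertices in $S$ are excluded symmetrically.

Suppose next that two paths $P_1,P_2\in\mathcal P$ share a vertex $v$, where $P_i$ runs from $s_i$ to $t_i$. Let $Y$ and $X$ be the sets of initial and terminal vertices of the other paths, and let $B$ attain $f(X\cup\{t_1,t_2\})$. In $(V,B)$, the vertex $v$ is reachable from $S\cup X\cup\{t_j\}$ for some $j\in\{1,2\}$. Adding $P_{3-j}[v,t_{3-j}]$ to $B$ makes every vertex reachable from this set. Hence
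$$
f(X\cup\{t_j\})\le f(X\cup\{t_1,t_2\})+w(P_{3-j}[v,t_{3-j}]).
$$
Symmetrically, for some $i\in\{1,2\}$,
$$
f^*(Y\cup\{s_i\})\le f^*(Y\cup\{s_1,s_2\})+w(P_{3-i}[s_{3-i},v]).
$$

Replace $P_1$ and $P_2$ by one $s_i$-$t_j$ path contained in $P_i[s_i,v]\cup P_j[v,t_j]$. By the two inequalities, $\Phi$ does not increase. The two discarded parts form a walk from $S$ to $T$, so they contain at least one arc. This is again a contradiction. ∎

### 3.3 Reduction to assignment

For a contraction family $(\mathcal L,y)$ with root set $R$, define a weighted forest $G(\mathcal L)$ as follows.

- Each $U\in\mathcal L$ has a *lower* vertex $\underline U$ and an *upper* vertex $\overline U$, joined by an edge of weight $y(U)$.
- For each child $C$ of $U$, there is an edge $\underline U\,\overline C$ of weight zero.

**Lemma 10.** *Let $X\subseteq V\setminus R$. Consider the matchings of $G(\mathcal L)$ whose uncovered lower vertices are exactly those of the singletons $\{v\}$ with $v\in X$. Their minimum weight is $f(X)$.*

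*Proof.* We show by induction on $|U|$ that such a matching contains $\underline U\,\overline U$ whenever $U\cap X=\emptyset$. Indeed, $\underline U$ must be covered, and for every child $C$ the vertex $\overline C$ is already matched to $\underline C$. By (2), the weight is at least $f(X)$.

Conversely, take $\underline U\,\overline U$ for every $U$ disjoint from $X$. For every non-singleton $U$ meeting $X$, take $\underline U\,\overline C$ for one child $C$ that meets $X$. This is a matching of the required kind, and its weight is $f(X)$. ∎

We now construct a graph $H$.

- Take disjoint copies of $G(\mathcal L)$ and $G(\mathcal L^*)$. For $t\in T$, let $t^-$ denote the lower vertex of $\{t\}$ in $G(\mathcal L)$. For $s\in S$, let $s^+$ denote the lower vertex of $\{s\}$ in $G(\mathcal L^*)$.
- For each $v\in N$, add two new vertices $v^+,v^-$ and an edge $v^+v^-$ of weight zero.
- For each arc $a=uv$ with $u\in S\cup N$ and $v\in T\cup N$, add an edge $u^+v^-$ of weight $w(a)$.

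All vertices except the upper ones are mandatory. The graph $H$ is bipartite. One color class $V^+$ consists of the lower vertices of $G(\mathcal L^*)$, the vertices $v^+$ with $v\in N$, and the upper vertices of $G(\mathcal L)$. Denote the other class by $V^-$.

**Proposition 11.** *The minimum weight of an admissible matching in $H$ equals $\min\Phi$. A minimizer of $\Phi$ can be read off from an optimal matching in linear time.*

*Proof.* Let $M$ be admissible, and let $F$ be the set of arcs whose edges lie in $M$. No arc of $F$ enters a vertex of $S$ or leaves a vertex of $T$. At most one leaves each vertex of $S$, and at most one enters each vertex of $T$. For $v\in N$, the indegree and outdegree in $F$ are both $0$ if $v^+v^-\in M$, and both $1$ otherwise.

Thus $F$ is the disjoint union of a path system $\mathcal P$ and some cycles. The lower vertices left uncovered by the part of $M$ in $G(\mathcal L)$ are exactly the $t^-$ with $t\in\partial^-\mathcal P$. The analogous statement holds in $G(\mathcal L^*)$. By Lemma 10, $M$ has weight at least $\Phi(\mathcal P)$.

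Conversely, let $\mathcal P$ be as in Lemma 9. Take the edges corresponding to its arcs, the edges $v^+v^-$ for the vertices of $N$ on no path, and the optimal matchings of Lemma 10 for $\partial^-\mathcal P$ and $\partial^+\mathcal P$. Together they form an admissible matching of weight $\Phi(\mathcal P)$. ∎

*Proof of Theorem 1.* Compute the two contraction families by Theorem 5, build $H$, and double it. The resulting bipartite graph has $O(n)$ vertices and $O(m)$ edges. By (1) and (L1), its weights are as claimed.

By Proposition 11, an optimal assignment yields a minimizer $\mathcal P$ of $\Phi$. Two further applications of Theorem 5 give $B(\mathcal P)$, which is a shortest bibranching by Theorem 8. ∎

*Proof of Corollary 2.* For (b), apply the $O(m\sqrt n\log(nW))$ assignment algorithm of Gabow and Tarjan [13]. For (c), apply the algorithm of van den Brand et al. [3], a deterministic successor of [5], which finds a minimum-cost flow in $m^{1+o(1)}$ time for polynomially bounded integer data. For (d), apply [25, Theorem 2.1]. It finds an integral minimum-cost flow in expected $O((m+n)\log^{O(1)}(n+\Gamma))$ time when all data are integers of magnitude at most $\Gamma$.

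For (a), we work in $H$ directly. The edges $\underline U\,\overline U$ of the two forests and the edges $v^+v^-$ with $v\in N$ form a perfect matching $M_0$. Orient $M_0$ from $V^-$ to $V^+$ and negate its weights. Orient all other edges from $V^+$ to $V^-$. Add a source with arcs to the upper vertices of $G(\mathcal L^*)$, and a sink with arcs from the upper vertices of $G(\mathcal L)$, all of cost zero. Give every arc capacity one.

Each vertex of $V^-$ has a single leaving arc, and each vertex of $V^+$ has a single entering arc. Hence $M\mapsto M\triangle M_0$ maps the admissible matchings bijectively to the integral source-sink flows. The cost of the flow is the weight of $M$ minus that of $M_0$.

Every source-sink path passes through some $s^+$ with $s\in S$ and some $t^-$ with $t\in T$, so the flow value is at most $n'$. Negative costs occur only in the two forests, which no directed cycle meets. A feasible potential is therefore found in linear time. The successive shortest path method then needs $O(n')$ runs of Dijkstra's algorithm, each taking $O(m+n\log n)$ time [9]. ∎

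## 4 Reduction of shortest $b$-bibranching to minimum-cost flow

In this section $\{S,T\}$ is a partition of $V$. Arcs from $T$ to $S$ serve no requirement, so we delete them. Let $A[S,T]$ be the set of arcs from $S$ to $T$. Feasibility implies $b(v)\le m$ for every $v$, and $b(V)\le2m$.

Obtain $D_T$ from the subgraph induced by $T$ by adding a vertex $r$ and, for each $v\in T$, $b(v)$ parallel arcs $rv$ of weight $w(A)+1$. For $x\in\mathbf Z_+^T$, let $g(x)$ be the minimum weight of an arc set of $D_T$ in which

- at least $b(v)-x(v)$ arcs enter each $v\in T$, and
- every vertex is reachable from $\{r\}\cup\operatorname{supp}(x)$.

Define $g^*$ on $\mathbf Z_+^S$ in the same way from the reversal of the subgraph induced by $S$. For $F\subseteq A[S,T]$, let $d_F^+\in\mathbf Z_+^S$ and $d_F^-\in\mathbf Z_+^T$ be its degree vectors. In analogy with the formulation in [23], put
$$
\Psi(F)=w(F)+g^*(d_F^+)+g(d_F^-).
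$$

Every $b$-bibranching $B$ satisfies $\Psi(B\cap A[S,T])\le w(B)\le w(A)$. Thus, if $F$ minimizes $\Psi$, the arc sets attaining $g^*(d_F^+)$ and $g(d_F^-)$ use no added arc. Together with $F$, they form a shortest $b$-bibranching.

For $v\in T$, order the arcs of $D_T$ entering $v$ by weight, breaking ties arbitrarily. Let $\lambda(v)$ be the weight of the $b(v)$-th arc, and let $\varphi_v(k)$ be the total weight of the first $\max\{b(v)-k,0\}$ arcs. Define
$$
w'(a)=\max\{w(a)-\lambda(\partial^-a),\,0\}.
$$
A similar threshold occurs in the $b$-branching algorithm of Kakimura, Kamiyama and Takazawa [15]. In this section, $(\mathcal L,y)$ denotes a contraction family of $(D_T,w',\{r\})$, and $f$ its associated function.

**Proposition 12.** *For every $x\in\mathbf Z_+^T$,*
$$
g(x)=\sum_{v\in T}\varphi_v(x(v))+\sum_{U\in\mathcal L:\ x(U)=0}y(U).\tag{7}
$$

*Proof.* By Proposition 6, the second sum equals $f(\operatorname{supp}(x))$.

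Write $w(a)=\min\{w(a),\lambda(\partial^-a)\}+w'(a)$, and let $B$ be feasible for $g(x)$. Over the arcs of $B$ entering $v$, the first terms add up to at least $\varphi_v(x(v))$. Over all of $B$, the second terms add up to at least $f(\operatorname{supp}(x))$. So $g(x)$ is at least the right-hand side of (7).

Conversely, let $B'$ be a branching of minimum $w'$-weight with root set $\{r\}\cup\operatorname{supp}(x)$. If $x(v)>0$, take the first $\max\{b(v)-x(v),0\}$ arcs entering $v$. If $x(v)=0$, take the arc $a\in B'$ entering $v$, together with the first $b(v)-1$ other arcs entering $v$. These $b(v)$ arcs have weight $\varphi_v(0)+w'(a)$, whether or not $a$ is among the first $b(v)$. The resulting set contains $B'$, is feasible, and has the weight given in (7). ∎

*Proof of Theorem 3.* Let $\mathcal L^*$ be the corresponding family for $S$. The network has a node $o$, a node for each vertex of $V$, and a node for each member of $\mathcal L$ and of $\mathcal L^*$. Its arcs are as follows.

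- Each $a\in A[S,T]$ is kept, with capacity $1$ and cost $w(a)$.
- From each $v\in T$ to the node $\{v\}$ there is a bundle of parallel arcs. It has $b(v)$ arcs of capacity $1$, whose costs are the negated weights of the first $b(v)$ arcs entering $v$ in $D_T$. It also has one arc of capacity $m$ and cost $0$.
- From each $U\in\mathcal L$ to its parent, or to $o$ if $U$ is maximal, there is a bundle of two arcs. One has capacity $1$ and cost $-y(U)$. The other has capacity $m$ and cost $0$.
- The same bundles are built for $S$ and $\mathcal L^*$, with their directions reversed.

An integral circulation determines a set $F\subseteq A[S,T]$, and every such set arises in this way. Put $x=d_F^-$. By flow conservation, the bundle leaving $v\in T$ carries $x(v)$ units, and the bundle leaving $U\in\mathcal L$ carries $x(U)$ units.

The least cost on the former bundle is $\varphi_v(x(v))-\varphi_v(0)$. On the latter it is $-y(U)$ if $x(U)>0$, and $0$ otherwise. By (7) and its counterpart for $S$, the least cost of a circulation determining $F$ is
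$$
\Psi(F)-g(0)-g^*(0).
$$
An optimal integral circulation therefore gives a minimizer of $\Psi$.

The network has the stated size, capacities and costs. Linear-time selection finds the required lightest arcs, so no sorting is needed. With Theorem 5, the construction of the network and the recovery described in Proposition 12 take $O(m+n\log n)$ time. The last assertion follows from [3] and [25]. ∎

## 5 Concluding remarks

We have shown that two runs of the arborescence algorithm turn the shortest bibranching problem under (Z) into an assignment problem of linear size.

The proof also recovers Schrijver's min-max theorem [19] for source-sink connected digraphs. If $w$ is integral, then by Theorem 4 the pair $(\eta,\eta^*)$ in the proof of Theorem 8 may be chosen among the integral optimal solutions of (D). By (6), it is then an optimal integral packing of cuts.

Neither half of (Z) can be omitted unless P = NP. Take an instance of the directed Steiner tree problem with root $r$ and terminal set $T$. Put $S=\{r\}$ and add a zero-weight arc from every vertex of $N$ to $r$. Every vertex of $N$ now reaches $S$ at no cost, and shortest bibranchings still give optimal Steiner trees. Reversing all arcs treats the other half.

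We close with a nonbipartite use of Lemma 10. A *matching forest* in a mixed graph consists of a matching $M$ of undirected edges and a branching in which no arc enters the set $V(M)$ of vertices covered by $M$. Giles [14] gave a polynomial algorithm for finding one of maximum weight, and Takazawa [22] gave an $O(n^3)$ algorithm.

**Theorem 13.** *Consider a mixed graph with $n$ vertices, $m$ edges and arcs in total, and weights in $[0,W]$. The maximum-weight matching forest problem reduces in $O(m+n\log n)$ time to one minimum-weight perfect matching problem with $O(n)$ vertices and $O(m+n)$ edges. It can therefore be solved in $O(n(m+n\log n))$ time.*

*Proof.* Give each arc $a$ the new weight $W-w(a)$. Add a vertex $r$ with an arc of weight $W$ to every $v\in V$. Let $\mathcal L$ and $f$ belong to this digraph with root set $\{r\}$.

A branching $B$ of the original digraph with no arc entering $X$ extends uniquely, by arcs from $r$, to a branching with root set $\{r\}\cup X$. The extension has new weight $W|V\setminus X|-w(B)$, and every branching with this root set arises in this way. Hence the best matching forest with a given matching $M$ has weight
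$$
nW-\Big(\sum_{e\in M}(2W-w(e))+f(V(M))\Big).
$$

For each undirected edge $e=uv$, join the lower vertices of $\{u\}$ and $\{v\}$ in $G(\mathcal L)$ by an edge of weight $2W-w(e)$. Make all lower vertices mandatory. By Lemma 10, a minimum-weight admissible matching yields an $M$ that minimizes the expression in parentheses. Theorem 5 then supplies the branching.

Doubling completes the reduction. The time bound follows from Gabow's $O(n(m+n\log n))$ algorithm for weighted matching [11]. ∎
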